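# Reversibility Replaces Irreducibility in Sample-Based Sum-of-Squares Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based sum-of-squares (SOS) programming certifies lower bounds from finitely many points of a variety, provided that the points are poised. A control problem with $q$ discrete modes and horizon $T$ has $q^T$ irreducible components. Existing methods either sample all of them or pass to a larger variety. We ask whether plain random simulation suffices, and prove that it does whenever the polynomial dynamics are time-invariant and each step is injective. The relations of bounded degree at any one time are then decided by varying only the last $L$ modes, where $L$ depends on neither the horizon nor the initial state. Hence $\Theta(\log T)$ random rollouts reproduce the sparse relaxation obtained by full enumeration. The same holds for explicit Runge–Kutta schemes at generic step sizes. For affine dynamics we obtain explicit constants, which also cover dense relaxations. We exhibit a reversible system whose sampled relaxation is exact at degree two, while relaxing the modes forces degree exponential in $T$. Without injectivity, or without time-invariance, exponentially many rollouts can be necessary.

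## 1. Introduction

Many planning problems couple nonlinear dynamics with discrete decisions, such as which thruster to fire or which switch to close. When the model is polynomial, SOS programming gives certified lower bounds on the optimal cost. Its sample-based form [5, 8] imposes the certificate identities only at finitely many points, which a simulator can supply.

The resulting bound is guaranteed only if the samples are *poised*, meaning that identities which hold on them also hold on the whole variety. Random samples achieve this on an irreducible variety. Discrete decisions destroy irreducibility, since each sequence of modes gives its own component.

Cifuentes and Parrilo [5] handle reducible varieties by sampling every component. Nezvadovitz and Rosen [10] avoid this enumeration by sampling a larger *ambient* variety and restoring the omitted equations through multipliers. They also introduce separator polynomials, after which poisedness is needed only within each clique. In their registration problem each clique sees just two components, so few samples are required.

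That explanation is unavailable when the modes drive the dynamics. The state at time $t$ depends on all earlier decisions, so one small clique can see exponentially many components. This leads to our question: *when are a few random rollouts poised for all of them?*

In this work, we show that it is enough for the dynamics to lose no information. If every step of a time-invariant system is injective, then a local polynomial of bounded degree either vanishes on all rollouts or is nonzero with probability bounded below independently of the horizon. The mixed-integer variety can then be sampled directly, and doing so can lower the degree needed for a tight bound exponentially.

### 1.1. Related Work

For unconstrained binary variables, poisedness of random samples follows from the Schwartz–Zippel lemma. Sample counts near the dimension of the polynomial space are studied in [1, 9]. Those results concern polynomials of low degree in the binary variables. A state variable typically has degree growing with $t$ in the modes.

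In group theory, "escape from subvarieties" shows that an orbit of a linear group leaves a variety within boundedly many steps if it leaves at all [7]. There are probabilistic versions for random walks on linear groups [2]. For nonlinear maps, Benedikt, Duff, Sharad, and Worrell [3] use chains of ideals to decide whether a polynomial automaton outputs zero on every word, with better complexity in the reversible case. They test whether a relation holds at *all* times. Poisedness concerns relations at *one prescribed* time, and Section 7.2 shows that the two questions behave differently.

The closest fixed-time result is the hitting-set argument of Braverman, Rao, Raz, and Yehudayoff [4] for regular branching programs, which have finitely many states. Theorem 6.1(i) is its linear analogue. Our main theorem needs neither a finite state set nor a finite-dimensional linearization. Its topological input comes from Parusiński's study of injective real polynomial maps [11].

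### 1.2. Contribution Outline

Section 2 fixes the setting and states the results we quote. The remaining sections contain the following.

- In Section 3, we prove that reversible systems have bounded memory.
- In Section 4, we deduce that $\Theta(\log T)$ random rollouts are necessary and sufficient.
- In Section 5, we extend both results to explicit integrators, which need not be injective.
- In Section 6, we give explicit constants for time-varying affine systems, including poisedness for whole trajectories.

Finally, Section 7 proves an exponential separation from the ambient-variety relaxation and shows that neither main hypothesis can be dropped.

### 1.3. Notation

We write $\mathbb R[x]_{\le\kappa}$ for the polynomials of degree at most $\kappa$. In $n$ variables this space has dimension $\varpi(n,\kappa):=\binom{n+\kappa}{\kappa}$. The pullback of $p$ by a map $G$ is $G^*p:=p\circ G$. A complex variable stands for its real and imaginary parts, and $\mathbb T\subset\mathbb C$ is the unit circle. All statements assume exact arithmetic.

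## 2. Foundation

### 2.1. Switched Systems

Let $\mathcal X\subseteq\mathbb R^n$ be a real algebraic set of states. There are $q\ge2$ *modes*, encoded as distinct real vectors. Each mode $w$ has a nonempty set $\mathcal U_w$ of continuous controls, possibly a single point. An *input* is a pair $a=(w,u)$ with $u\in\mathcal U_w$, and $\mathcal A$ is the set of inputs. The dynamics are
$$x_{t+1}=F_{a_t}(x_t),\qquad x_0\in\mathcal X_0\subseteq\mathcal X,\qquad 0\le t<T,$$
where $F_a(x)$ is polynomial in $(x,a)$ and $F_a(\mathcal X)\subseteq\mathcal X$.

We call the system *reversible* if every $F_a$ is injective on $\mathcal X$. Examples include multiplication by rotations and Verlet steps with polynomial forces. The inverse need not be polynomial, so $x\mapsto x+x^3+w$ also qualifies.

A solution $(x_0,a_0,\dots,a_{T-1},x_T)$ is a *rollout*, and its sequence of modes $\mathbf w$ is its *schedule*. Let $\mathcal V_{\mathbf w}$ be the set of rollouts with schedule $\mathbf w$, and let $\mathcal V$ be the union of these sets.

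A *random rollout* draws $x_0$ and the inputs independently, with each mode having probability at least $\varepsilon>0$ at each time. We assume that the laws on $\mathcal X_0$ and on each $\mathcal U_w$ are *nondegenerate*: a polynomial that is not identically zero on the set is nonzero almost surely. A point mass on a single point qualifies, as does the uniform law on a box. Products of such laws are nondegenerate by Fubini's theorem, so for every polynomial $p$,
$$p\not\equiv0\text{ on }\mathcal V_{\mathbf w}\quad\Longrightarrow\quad\Pr[\,p\ne0\mid\mathbf w\,]=1.\tag{2.1}$$
In particular, the Zariski closure of $\mathcal V$ has $q^T$ irreducible components, one for each schedule.

### 2.2. Sparse Sample-Based SOS

The *cliques* are $z_t:=(x_t,a_t,x_{t+1})$. We seek the infimum $f^*$ of $\sum_t f_t(z_t)$ over rollouts satisfying polynomial inequalities $g_{t,i}(z_t)\ge0$. Given samples $\mathcal Z\subset\mathcal V$, the semidefinite program (SDP) of [10, Section 5.1] maximizes $\sum_t\beta_t$ subject to
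$$f_t-\beta_t-\sigma_{t,0}-\sum_i g_{t,i}\sigma_{t,i}=\tau_t(x_t)-\tau_{t+1}(x_{t+1})\quad\text{on }\mathcal Z,\qquad 0\le t<T.\tag{2.2}$$
Here the $\sigma_{t,i}$ are SOS polynomials in $z_t$, the *separators* $\tau_t$ are polynomials with $\tau_0=\tau_T=0$, and every term has degree at most $\kappa$.

**Definition 2.1.** The samples are *locally $\kappa$-poised* if, for every $t$, each $p\in\mathbb R[z_t]_{\le\kappa}$ that vanishes on $\mathcal Z$ also vanishes on $\mathcal V$.

For such samples, (2.2) holds on all $q^T$ components, and summing over $t$ gives $\sum_t\beta_t\le f^*$. The ambient method instead imposes (2.2) on a variety $\mathcal W\supseteq\mathcal V$, with an added polynomial multiple of each omitted equation. These terms vanish on $\mathcal V$, so the ambient bound is never better.

To see the difficulty, take $x_0=1$ and fair coins $w_t\in\{0,1\}$, and compare
$$x_{t+1}=(2w_t-1)x_t\qquad\text{with}\qquad x_{t+1}=w_tx_t.\tag{2.3}$$
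Both systems have two possible final states. The first reaches each with probability $1/2$. The second reaches $x_T=1$ with probability $2^{-T}$, so a small sample will certify the false relation $x_T=0$. Only the first system is reversible.

### 2.3. Euler Sets

A locally compact semialgebraic set $Z$ is *Euler* if the local Euler characteristic $\chi(Z,Z\setminus\{z\})$ is odd at every $z\in Z$. This property is local and topological. It therefore passes to open semialgebraic subsets and is preserved by semialgebraic homeomorphisms. We use three published facts.

- **(E1)** Every real algebraic set is Euler (Sullivan's theorem; see [11, Theorem 2.1]).
- **(E2)** A closed Euler subset of a connected semialgebraic topological manifold is the whole manifold or has smaller dimension [11, Lemma 1.6].
- **(E3)** An injective polynomial map from a real algebraic set to itself is a homeomorphism onto that set [11, Theorem 5.7].

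## 3. Bounding Memory

We will show that enumeration over the whole horizon can be replaced by enumeration over a short window.

**Definition 3.1.** The rollouts have *memory $L$ in degree $\kappa$* if the following holds for every time $t$ and schedule $\mathbf v$. Whenever $p\in\mathbb R[z_t]_{\le\kappa}$ vanishes on $\mathcal V_{\mathbf w}$ for all $\mathbf w$ that agree with $\mathbf v$ outside the times $t-L+1,\dots,t$, it vanishes on $\mathcal V$.

A natural approach is to pull $p$ back through the dynamics. Its degree can then grow exponentially, which rules out a dimension count. Moreover, the zero sets obtained at different times are not nested. We will make them nested by pushing them forward along one fixed input. The resulting sets need not be algebraic, but they are Euler, and that is enough to force stabilization. The first lemma adapts the argument of [11, Theorem 2.5].

**Lemma 3.2 (Descending Chains).** *Every chain $Z_1\supseteq Z_2\supseteq\cdots$ of Euler sets that are closed in $Z_1$ is eventually constant.*

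*Proof.* We use induction on $m=\dim Z_1$, the empty case being trivial. By stratification [6, Chapter 9], $Z_1$ contains finitely many connected semialgebraic $m$-manifolds $M_i$, open in $Z_1$, whose union has a complement of dimension less than $m$. Each $Z_j\cap M_i$ is Euler and closed in $M_i$. By (E2), it equals $M_i$ or has dimension less than $m$.

Let $P$ be the closure in $Z_1$ of the union of those $M_i$ contained in every $Z_j$. Then $P\subseteq Z_j$ for all $j$, and $\dim(Z_j\setminus P)<m$ from some index $j_0$ onward. The sets $Z_j\setminus P$ with $j\ge j_0$ are Euler and closed in $Z_{j_0}\setminus P$. They stabilize by induction, and hence so do the $Z_j$. ∎

**Lemma 3.3 (Stabilization).** *Let $(F_a)_{a\in\mathcal A}$ be bijections of a set $\Omega$. Given $B_0\subseteq\Omega$, define*
$$B_j:=\bigcap_{a\in\mathcal A}F_a^{-1}(B_{j-1}).$$
*Suppose that all $B_j$ belong to a family $\mathcal C$ of sets that is preserved by the $F_a$ and their inverses and has no infinite strictly decreasing chain. Then there is an $\ell$ such that*
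$$F_a(B_j)=B_{j-1}\qquad\text{for all }j>\ell\text{ and all }a\in\mathcal A.\tag{3.1}$$

*Proof.* Fix an input $e$. Since $F_e(B_j)\subseteq B_{j-1}$, the sets $F_e^{\,j}(B_j)$ form a decreasing chain in $\mathcal C$. It stabilizes, so $F_e(B_j)=B_{j-1}$ for all $j$ beyond some $\ell$.

Take such a $j$ and any input $a$, and put $G=F_a\circ F_e^{-1}$. Then $G(B_{j-1})=F_a(B_j)\subseteq B_{j-1}$. Thus the sets $G^i(B_{j-1})$ also form a decreasing chain in $\mathcal C$, and $G^{i+1}(B_{j-1})=G^i(B_{j-1})$ for some $i$. Applying $G^{-i}$ gives (3.1). ∎

To obtain one $\ell$ for all polynomials, we treat the polynomial as part of the state.

**Theorem 3.4 (Bounded Memory).** *For every reversible system and every $\kappa$, there is an $L$ such that the rollouts have memory $L$ in degree $\kappa$ for all horizons $T$ and all initial sets $\mathcal X_0$. If $\mathcal X$ is a manifold and $\mathcal A$ is semialgebraic, then $L$ can be chosen to depend only on $\mathcal X$, $\mathcal A$, $\kappa$, and the degree of $F$.*

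*Proof.* Substituting $x_{t+1}=F_{a_t}(x_t)$ sends $\mathbb R[z_t]_{\le\kappa}$ into the finite-dimensional space $\mathcal P:=\mathbb R[x,a]_{\le\kappa\max(1,\deg F)}$. Let $\Omega:=\mathcal X\times\mathcal P$, with $F_a$ acting on the first factor, and put
$$B_0:=\{(x,p)\in\Omega\mid p(x,a)=0\ \text{ for all }a\in\mathcal A\}.$$
Then $(x,p)\in B_j$ means that $p$ vanishes $j$ steps after $x$, whatever inputs are applied.

Each $B_j$ is an intersection of algebraic sets, so it is algebraic, and it is Euler by (E1). Let $\mathcal C$ consist of the closed Euler subsets of $\Omega$. By (E3), each $F_a$ is a semialgebraic homeomorphism of $\Omega$, so it and its inverse preserve $\mathcal C$. Lemmas 3.2 and 3.3 now give an $\ell$ satisfying (3.1). Neither $T$ nor $\mathcal X_0$ has entered its definition. Set $L:=\ell+1$.

Let $t$, $\mathbf v$, and $p$ be as in Definition 3.1. If $t\le\ell$, the window contains every mode that affects $z_t$, and there is nothing to prove. Otherwise, take any $x_0\in\mathcal X_0$ and apply any $t-\ell$ inputs whose modes follow $\mathbf v$. The hypothesis on $p$ gives $(x_{t-\ell},p)\in B_\ell$. Using (3.1) once for each of those inputs gives $(x_0,p)\in B_t$. Thus $p$ vanishes on $\mathcal V$.

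For the last assertion, let $\Theta$ be the set of coefficient vectors $\theta$ of reversible systems $F^\theta$ of at most the given degree. It is semialgebraic by the Tarski–Seidenberg theorem. It is therefore a finite union of semialgebraic manifolds $\Theta'$, each open in some algebraic set. To obtain them, remove the interior of $\Theta$ in the nonsingular locus of its Zariski closure, and repeat on the lower-dimensional remainder.

Now repeat the argument on $\Omega=\mathcal X\times\Theta'\times\mathcal P$. The maps $(x,\theta,p)\mapsto(F_a^\theta(x),\theta,p)$ are continuous bijections by (E3), and hence homeomorphisms by invariance of domain. Each $B_j$ is closed in $\Omega$ and open in an algebraic set, so it is Euler. We obtain one $\ell$ for each $\Theta'$ and take the largest. ∎

## 4. Counting Rollouts

Bounded memory excludes the rare events seen in the second system of (2.3). Let $D:=\dim\mathbb R[z_t]_{\le\kappa}$, which does not depend on $T$.

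**Theorem 4.1 (Sample Complexity).** *Suppose that the rollouts have memory $L$ in degree $\kappa\ge1$.*

1. *Every $p\in\mathbb R[z_t]_{\le\kappa}$ either vanishes on $\mathcal V$ or satisfies $\Pr[p\ne0]\ge\varepsilon^L$.*
2. *A set of $S$ independent random rollouts is locally $\kappa$-poised with probability at least $1-\delta$ whenever*
$$S\ge2\varepsilon^{-L}\big(D+\log(T/\delta)\big).$$
3. *Such a set is locally $\kappa$-poised with probability at most $\exp(-T\varepsilon^S)$.*

*Proof.* Suppose that $p$ does not vanish on $\mathcal V$, and condition on the modes outside the window. By Definition 3.1, some choice of modes inside the window gives a component on which $p$ does not vanish. That choice has probability at least $\varepsilon^L$, so (2.1) proves part 1.

For part 2, fix $t$. Let $K\le D$ be the dimension of the space of polynomials in $\mathbb R[z_t]_{\le\kappa}$ that vanish on the current samples, modulo those that vanish on $\mathcal V$. While $K>0$, part 1 shows that a new rollout lowers $K$ with conditional probability at least $\varepsilon^L$. Each draw therefore multiplies $\mathbb E[2^K\mathbf 1_{K>0}]$ by at most $1-\varepsilon^L/2$. After $S$ draws,
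$$\Pr[K>0]\le2^D\exp(-\varepsilon^LS/2)\le\delta/T.$$
A union bound over $t$ finishes part 2.

For part 3, poisedness fails if all samples use the same mode at some time $t$, since an affine function of $w_t$ then vanishes on them but not on $\mathcal V$. These $T$ events are independent, and each has probability at least $\varepsilon^S$. ∎

Thus, for a fixed reversible system, degree, and confidence level, the required number of rollouts is $\Theta(\log T)$. On the event in part 2, the SDP (2.2) has the same value as its fully enumerated version, simultaneously for all costs and inequalities.

The rank-saturation rule of [10, Section 6] also extends. Instead of saturating each component, draw random rollouts until no clique's degree-$\kappa$ evaluation matrix has gained rank for $R$ consecutive draws. The total rank takes at most $TD$ values before poisedness is reached. At each of them the rule stops with probability at most $(1-\varepsilon^L)^R$. Hence $R\ge\varepsilon^{-L}\log(TD/\delta)$ limits the probability of stopping too early to $\delta$.

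## 5. Admitting Integrators

An explicit Euler or Runge–Kutta step for a polynomial vector field has the form
$$F_a(x)=x+h\,\Phi(x,a,h),\tag{5.1}$$
where $\Phi$ is polynomial and $h$ is the step size. Such maps are often not injective. For example, $x+hx^2$ is not injective for any $h\ne0$. They are nevertheless invertible as formal power series in $h$, and Lemma 3.3 applies there too.

**Theorem 5.1 (Generic Step Sizes).** *Let $\mathcal X=\mathbb R^n$ and let $F$ have the form (5.1). There is an $L$, depending only on $\Phi$, $\mathcal A$, and $\kappa$, such that for each $T$ and $\mathcal X_0$ the rollouts have memory $L$ in degree $\kappa$ for all but finitely many real $h$.*

*Proof.* Let $\nu(x,a)$ list the $N$ monomials of degree at most $\kappa\deg F$. For any real $h$, a local polynomial of degree at most $\kappa$ equals $c^\top\nu(x_t,a_t)$ on rollouts, for some $c\in\mathbb R^N$.

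Now regard $h$ as an indeterminate. Put $O:=\mathbb R[[h]]$ and $\Omega:=O^n\times O^N$, with coordinates $(x,c)$. Each element of the ring $\mathbb R[x,c][[h]]$ defines a function $\Omega\to O$. Let $\mathcal C$ be the family of common zero sets of such functions. The ring is Noetherian, so $\mathcal C$ has no infinite strictly decreasing chain.

For a fixed real input $a$, the iteration $x\leftarrow y-h\Phi(x,a,h)$ is an $h$-adic contraction. Hence $F_a$ is a bijection of $O^n$ whose inverse has coordinates in $\mathbb R[y][[h]]$. Substituting $F_a$ or its inverse preserves $\mathbb R[x,c][[h]]$, so both maps preserve $\mathcal C$. Apply Lemma 3.3 to
$$B_0:=\{(x,c)\in\Omega\mid c^\top\nu(x,a)=0\ \text{ for all }a\in\mathcal A\},$$
and set $L:=\ell+1$.

Fix $t$ and $\mathbf v$. Each choice of $x_0\in\mathcal X_0$ and real inputs gives a vector $\nu(x_t,a_t)\in\mathbb R[h]^N$. Call this vector *restricted* if its schedule agrees with $\mathbf v$ outside the window. As in the proof of Theorem 3.4, any $c\in O^N$ that annihilates the restricted vectors annihilates all the vectors. The two families therefore have the same rank $r$ over the fraction field of $O$.

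Choose a nonzero $r\times r$ minor of the restricted family. It is a polynomial in $h$. At any real $h$ that is not a root, the restricted family has rank at least $r$. The full family has rank at most $r$, because all its larger minors vanish identically. Their real spans thus coincide, which is the required property for $(t,\mathbf v)$. There are finitely many such pairs. ∎

A step size drawn once from a continuous distribution therefore makes Theorem 4.1 valid at all horizons almost surely. Exceptional values do occur: the second system of (2.3) is the Euler step of $\dot x=(w-1)x$ at $h=1$.

## 6. Leveraging Linearity

The chain arguments above give no numerical value for $L$. For affine dynamics we can bound the probabilities directly. We can also allow time variation and polynomials that couple all times, as needed for dense sample-based SOS.

**Theorem 6.1 (Affine Dynamics).** *Let $x_{t+1}=F_{t,a_t}(x_t)$, where $F_{t,a}(x)$ is polynomial in $a$ and is an invertible affine map of $x\in\mathbb R^n$ for each $a\in\mathcal A$. Put $N:=\varpi(n,\kappa)$. Let $p$ have degree at most $\kappa$ and not vanish on $\mathcal V$.*

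*(i) If $p$ involves a single clique, then $\Pr[p\ne0]\ge\varepsilon^{N}$.*

*(ii) If $p$ involves the entire rollout, then $\Pr[p\ne0]\ge\varepsilon^{(\kappa+1)N^2}$.*

*Proof.* (i) Suppose that $p$ involves $z_t$. Let $Q_0\subseteq\mathbb R[x]_{\le\kappa}$ be the span of the polynomials $p(x,a,F_{t,a}(x))$ over $a\in\mathcal A$, and define
$$Q_j:=\sum_{a\in\mathcal A}F_{t-j,a}^*\,Q_{j-1},\qquad1\le j\le t.$$
The pullbacks are injective, so $\dim Q_j$ is nondecreasing. It lies between $1$ and $N$, so it increases at most $N-1$ times. When it does not increase, $Q_j=F_{t-j,a}^*Q_{j-1}$ for every $a$.

By hypothesis, $Q_t$ does not vanish at some $x_0\in\mathcal X_0$. If $Q_j$ does not vanish at $x_{t-j}$, then some input leads to a state where $Q_{j-1}$ does not vanish. When the dimensions are equal, every input does so. A last choice at time $t$ makes $p$ nonzero. Thus there is a fixed set of at most $N$ times at which the modes can be chosen successfully, whatever the other modes are. Now apply (2.1).

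(ii) We begin with a standard halving argument. We claim that for any nonempty set $E$ of schedules there are a schedule $\mathbf w\in E$, a set $I$ of times, and alternative modes $w'_t$ for $t\in I$, such that

- $\Pr[E]\ge\varepsilon^{|I|}$, and
- replacing $w_t$ by $w'_t$ on any nonempty subset of $I$ gives a schedule outside $E$.

To prove this, use induction on $T$ and split $E$ by its first mode. If every part is nonempty, pass to the part of least conditional probability, which is at most $\Pr[E]$. Otherwise, let $w'_0$ label an empty part, pass to any nonempty part, and add time $0$ to $I$. The conditional probability of that part is at most $\Pr[E]/\varepsilon$. This proves the claim.

Apply it to the set $E$ of schedules on whose component $p$ does not vanish. By (2.1), it suffices to show that $|I|<(\kappa+1)r$, where $r:=N^2$. Suppose otherwise, and shrink $I$ to exactly $(\kappa+1)r$ times. Fix a rollout with schedule $\mathbf w$ and inputs $a_t$ on which $p\ne0$. For each $t\in I$, fix an input $a'_t$ with mode $w'_t$. Replacing any nonempty collection of the $a_t$ by their alternatives makes $p$ zero.

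Divide the horizon into $\kappa+1$ intervals, each containing $r$ times of $I$. Within one interval, let $b\in\{0,1\}^r$ select the inputs at those times, with $1$ selecting $a_t$ and $0$ selecting $a'_t$. Let $G_b$ be the resulting map of the state across the interval.

The operators $G_b^*$ on $\mathbb R[x]_{\le\kappa}$ lie in a space of dimension $r$. So among the $r+1$ words $1^i0^{r-i}$, there is one whose operator is a linear combination of those with smaller $i$. All words in this relation end in $0^{r-i}$, so their maps share an invertible final factor. Replacing that factor by the one for $1^{r-i}$ gives
$$G_{\mathbf 1}^*=\sum_{b\ne\mathbf 1}c_b\,G_b^*\qquad\text{on }\mathbb R[x]_{\le\kappa}.\tag{6.1}$$

Next, enlarge the state by a register $H$ with one slot per time, initially zero. Step $t$ adds $(x_t,a_t)$ to slot $t$. Then $p$ is a polynomial of degree at most $\kappa$ in the final value of $(x,H)$. The enlarged map across an interval is $\widehat G_b(x,H)=(G_b(x),H+\psi_b(x))$, with $\psi_b$ affine. Hence
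$$\widehat G_b^*\big(H^\alpha s(x)\big)=H^\alpha\,G_b^*s+(\text{terms of lower degree in }H).$$
By (6.1), the operator $\widehat G_{\mathbf 1}^*-\sum_{b\ne\mathbf 1}c_b\widehat G_b^*$ on $\mathbb R[x,H]_{\le\kappa}$ lowers the degree in $H$ and annihilates polynomials free of $H$. The product of these operators over the $\kappa+1$ intervals therefore annihilates $p$.

Expand this product and evaluate at $(x_0,0)$. The value of $p$ on the fixed rollout becomes a linear combination of its values on altered rollouts. These are all zero, which is a contradiction. ∎

The proof of Theorem 4.1 now gives explicit sample counts. In particular, any $D'$-dimensional space of trajectory polynomials of degree at most $\kappa$ needs $O(D'+\log(1/\delta))$ rollouts, with a constant depending only on $n$, $\kappa$, and $\varepsilon$.

The exponent in (i) has the right order for fixed $\kappa$. For large $n$, choose distinct primes $n_1,\dots,n_\kappa\in[n/(2\kappa),n/\kappa]$ with product $P$. Let mode $1$ cyclically shift blocks of coordinates of these lengths, let mode $0$ do nothing, and start each block at its first unit vector. The product of the blocks' last coordinates is nonzero exactly when the number of shifts is $-1$ modulo $P$. At time $P-1$, fair coins achieve this with probability $2^{-(P-1)}$, and $P\ge(n/2\kappa)^\kappa$.

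## 7. Separations

### 7.1. Ambient Varieties

We first show what direct sampling can gain. Let $\phi_0=0$, $\phi_1=1,\dots$ be the Fibonacci numbers, and let $\alpha(\xi_1,\xi_2):=(\xi_1\xi_2,\xi_1)$, an automorphism of the group $\mathbb T^2$. With componentwise operations and $w\in\{0,1\}$, consider
$$(\xi,\eta,\eta')\mapsto\Big(\alpha\big(\xi\,(1-w+w\eta)\big),\ \alpha(\eta\eta'),\ \alpha(\eta)\Big),\qquad\xi,\eta,\eta'\in\mathbb T^2.\tag{7.1}$$
This is one fixed reversible system. Its ambient variety $\mathcal W$ keeps the dynamics and initial condition but lets each $w_t$ range over $\mathbb R$. The binary and unit-modulus equations are restored through multipliers.

**Theorem 7.1 (Ambient Gap).** *Let $T=3j$ with $j\ge7$, and let the cost be $\operatorname{Re}\xi_{T,1}$. There is an initial state for which $f^*=1$, and $O(\log(T/\delta))$ random rollouts give a locally poised SDP with value $1$ at $\kappa=2$, with probability at least $1-\delta$. The ambient SDP has value at most $0$ for every $\kappa<\phi_j$.*

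*Proof.* By Bertrand's postulate, there is a prime $M$ with
$$\phi_j\phi_{j+1}<M<2\phi_j\phi_{j+1}\le\phi_{2j+2}.$$
Put $\omega:=e^{2\pi\mathrm i/M}$ and $\gamma:=\alpha^{-T}(1,\omega)$. Start from $\xi_0=\eta'_0=(1,1)$ and $\eta_0=\gamma$. Induction gives
$$\eta_t=\alpha^t(\gamma)^{\phi_{t+1}},\qquad\xi_t=\alpha^t(\gamma)^{c_t},\qquad c_t:=\sum_{s<t}w_s\phi_{s+1}.$$
Thus $\xi_{T,1}=1$ on every rollout, and the first assertion follows from Theorems 3.4 and 4.1. For the second, we use
$$\alpha^{-i}(1,\omega)=\big(\omega^{-\phi_i},\omega^{\phi_{i+1}}\big)^{(-1)^i}.\tag{7.2}$$

*Matching moments at time $2j$.* The sum $c_{2j}$ takes every integer value from $0$ to $\phi_{2j+2}-1$. So some law on schedules makes it uniform on $\{0,\dots,M-1\}$. By (7.2),
$$\xi_{2j,1}^{k_1}\,\xi_{2j,2}^{k_2}=\omega^{\pm c_{2j}(k_2\phi_{j+1}-k_1\phi_j)}.$$
If $0<|k_1|+|k_2|<\phi_j$, the integer $k_2\phi_{j+1}-k_1\phi_j$ is nonzero by coprimality and is smaller than $M$ in absolute value. The displayed character then has mean zero. Hence $\xi_{2j}$ has the same moments through degree $\kappa$ as the uniform law on $\mathbb T^2$.

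*The values of $\xi_{2j}$ on $\mathcal W$ contain an open subset of $\mathbb C^2$.* Call $s<2j$ *good* if the two entries of $\eta_s$ and their conjugates are four distinct numbers. By (7.2), this holds unless $M$ divides one of
$$\phi_{s+1},\quad\phi_{T-s-1},\quad\phi_{T-s},\quad\phi_{T-s+1},\quad\phi_{T-s+2}.$$
Since $\gcd(\phi_m,\phi_{m'})=\phi_{\gcd(m,m')}$ and $M>\phi_j$, indices of Fibonacci numbers divisible by $M$ are more than $j$ apart. Each of the five conditions thus excludes at most two values of $s$. At least $2j-10\ge4$ good times remain.

Vary $w_s\in\mathbb R$ at four good times and set the other modes to zero. In logarithmic coordinates, $\alpha$ is linear and invertible. The derivative of $\log\xi_{2j}$ in $w_s$ is therefore a fixed invertible linear image of
$$\Big(\frac1{w_s-\rho_1},\frac1{w_s-\rho_2}\Big),\qquad\rho_k:=\frac1{1-\eta_{s,k}}.$$
The poles $\rho_1,\bar\rho_1,\rho_2,\bar\rho_2$ are distinct. By uniqueness of partial fractions, no nonzero real linear functional annihilates this vector for all real $w_s$. We can therefore choose the four values $w_s$ successively so that the four derivatives are independent over $\mathbb R$. The inverse function theorem gives the open set.

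*Bounding the SDP.* On cliques $t<2j$, use the law of the true rollouts constructed above. On cliques $t\ge2j$, start from a uniform $\xi_{2j}\in\mathbb T^2$ and apply mode $0$, keeping $\eta$ and $\eta'$ at their deterministic values. All these laws satisfy the binary and unit-modulus equations.

Every local identity valid on $\mathcal W$ holds on their supports. For $t<2j$ this follows from $\mathcal V\subseteq\mathcal W$. For $t\ge2j$ the identity becomes a polynomial in $\xi_{2j}$ that vanishes on an open set, and hence everywhere.

Integrate each ambient certificate identity against its law and sum over $t$. The multiplier terms vanish and the SOS terms are nonnegative. The separators cancel, because neighboring laws have equal moments through degree $\kappa$ on their overlap. Finally, $\xi_T$ is uniform, so $\sum_t\beta_t\le\mathbb E[\operatorname{Re}\xi_{T,1}]=0$. ∎

### 7.2. Irreversible Dynamics

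The second system of (2.3) could be handled by always including the all-ones schedule. In general, no such choice of schedules works.

**Theorem 7.2 (Irreversibility).** *There is a time-invariant system on $\mathbb R^7$ with three quadratic modes that has the following property. For every even $T$ and every joint law of $S$ schedules chosen without reference to the initial state, there is an initial state for which the samples are locally $1$-poised with probability at most $S\,2^{-T/2}$.*

*Proof.* The state is $(\zeta,\omega,y,r)\in\mathbb C^3\times\mathbb R$. Modes $w\in\{0,1\}$ send it to
$$(\zeta\omega^w,\ \omega^2,\ ry,\ r-1),$$
and mode $2$ sends it to
$$(\zeta^2,\ \omega,\ y(1+\zeta)/2,\ 0).$$
Let $T=2k$ and $\omega_0=e^{2\pi\mathrm i/2^k}$. For an integer $0\le m<2^k$, start from $(\omega_0^{-m},\omega_0,1,k)$.

Once $y$ is zero, it stays zero. The counter $r$ therefore forces any schedule with $y_T\ne0$ to consist of $j\le k$ steps in modes $0$ and $1$, followed by at least $k$ steps in mode $2$. After the first stage, $\zeta=\omega_0^{m'-m}$, where $m':=\sum_{i<j}w_i2^i$.

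If $m'\ne m$, then $\zeta^{2^i}=-1$ for some $i<k$, which makes $y$ zero. If $m'=m$, then $y_T=k!/(k-j)!\ge1$. Thus $\operatorname{Re}y_T$ is nonzero on some rollout for every $m$, but each schedule reveals this for at most one $m$. Averaging over $m$ proves the claim. ∎

When the revealing schedules are missed, (2.2) certifies the bound $0$ for the cost $-\operatorname{Re}y_T$, although $f^*\le-1$.

### 7.3. Time-Varying Dynamics

Theorem 6.1 allows arbitrary time variation. For nonlinear systems, a single change of dynamics can destroy the conclusion.

Take the state $(\zeta,\omega,y',y)\in\mathbb T^2\times\mathbb R^2$, with $\zeta_0=\omega_0=e^{\pi\mathrm i/(k+1)}$ and $(y'_0,y_0)=(0,1)$. For $k$ steps, apply $\zeta\mapsto\zeta\omega^w$ with fair coins $w\in\{0,1\}$. For $k$ further steps, apply
$$(y',y)\mapsto(y,\ 2y\operatorname{Re}\zeta-y').$$
Unmentioned coordinates stay fixed, and every step has a polynomial inverse.

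The second stage is the recurrence for the Chebyshev polynomials $U_k$ of the second kind. If $c$ is the number of ones in the first stage, then
$$y_{2k}=U_k\Big(\cos\frac{(c+1)\pi}{k+1}\Big).$$
This is zero for $c<k$ and equals $(-1)^k(k+1)$ for $c=k$. Thus a linear function of the final state is nonzero with probability exactly $2^{-T/2}$.

## 8. Conclusion

For time-invariant reversible dynamics, logarithmically many random rollouts determine the sparse SOS relaxation on all $q^T$ components. The same is true of explicit integrators at generic step sizes. The resulting relaxation can be exact at degree two when its ambient counterpart needs exponential degree.

The guarantee concerns dependence on the horizon. Its constant can be exponential in the state dimension, and for nonlinear systems our proof does not compute $L$. We have not addressed numerical conditioning. It also remains open whether the whole-trajectory bound of Theorem 6.1(ii) has an analogue for time-invariant nonlinear reversible systems.
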